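# Causal Spike Timing Dependent Plasticity Raises the Exponent of Assembly Capacity in Linear Networks with Homeostatic Inhibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plastic recurrent network must keep its assemblies apart while its own spontaneous correlations act on its synapses. We determine how many random overlapping assemblies it can keep apart. We work with the averaged equations of spike timing dependent plasticity for $N$ neurons in linear response, with fast homeostatic inhibition, no reciprocal connections, and assemblies of mean size $M=N^a$, $5/6<a<1$. Capacity is the number of assemblies that can be added before the trained connectivity loses local stability or an assembly can no longer be read out. We sum the motif expansion to all orders, with error control at every synapse, and obtain the capacity with its leading constant, under sign conditions that standard learning windows satisfy. Any fixed acausal (even) component of the window limits the capacity to order $(N/M)^{3/2}$, where all synapses between assemblies begin to grow. A causal (odd) window does better by a power of $N/M$. With independent memberships its capacity is of order $(N/M)^{5/3}/(\log N)^{1/3}$, or $(N/M)^{9/5}/(\log N)^{1/5}$ if recurrent excitation and inhibition cancel exactly. These limits come from motifs that second order theory omits. In an ensemble where all neurons join equally many assemblies, the causal window attains the Willshaw readout limit $(N/M)^2\log M$.

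## I. Introduction

Groups of strongly interconnected neurons, or assemblies, are a standard model of cortical memory [1]. A network can hold many assemblies only if they share neurons. With frozen synapses the cost of sharing is well understood: $N$ neurons can hold roughly $(N/M)^2$ assemblies of size $M$ before the connectivity saturates [2,3]. Cortical synapses, however, are not frozen. Each stored assembly changes the correlations of spontaneous activity, and spike timing dependent plasticity (STDP) converts those correlations into further changes of the wiring.

The theory of this feedback combines slow learning [4] with a linear response formula for correlations [5]. It expresses the drift of a synapse as a sum over connectivity motifs [6,7]. Such theories explain how spontaneous activity reinforces stored structure [8,9], and they show that motifs of high order can decide which structure survives [7].

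Overlap has been studied more recently. Manz and Memmesheimer found stable overlapping assemblies under an even learning window [10]. Yang and Doiron [11] compared even and odd windows for two assemblies, keeping motifs up to second order. They observed that an odd window does not register the symmetric correlations produced by shared neurons, so that the two assemblies do not fuse. They expected this conclusion to extend to many assemblies, and closed by asking for the number of assemblies that can remain segregated. Capacities under STDP have been estimated for modules maintained by inhibitory plasticity [12] and for feedforward associations [13]. We know of no scaling law for overlapping recurrent assemblies exposed to their own correlations.

Here we answer this question for the averaged linear response equations, with fast homeostatic inhibition, no reciprocal connections and large sparse assemblies. We first derive the drift of every synapse, to all orders, for a general distribution of memberships. We then evaluate it in two random ensembles. Causality changes the exponent of the capacity, from $3/2$ to $5/3$, $9/5$ or $2$. The cancellation found in Ref. [11] holds at all orders when every neuron has the same expected number of assembly partners. With independent memberships it is incomplete, and a feedforward instability sets the capacity. We also determine how nearly odd the window must be to obtain each exponent.

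## II. Results

### A. Model Framework

#### 1. Neuronal Dynamics

There are $N$ excitatory and $\gamma N$ inhibitory neurons. Each pair of excitatory neurons is, independently, connected in one direction with probability $p\le 1/2$, connected in the other direction with probability $p$, and otherwise unconnected. We set $G_{ij}=1$ if $j$ projects to $i$, and $G_{ij}=0$ otherwise. The weights satisfy

$$0\le W_{ij}\le wG_{ij},\qquad w=\frac{g}{pM},\qquad 0<g<1 .$$

Thus $g$ is the recurrent gain of one potentiated assembly of size $M$. Throughout, $m=N/M$ and $f=1/m$.

In the frequency domain, the fluctuations of the spike trains obey the linear response equations [5]

$$y_i=y_i^0+z\Big(\sum_jW_{ij}y_j-W_{iI}\,y_I\Big),\qquad y_I=\frac1N\sum_jy_j+\zeta . \tag{1}$$

Here $z=z(\omega)=\int_0^\infty K(t)e^{-i\omega t}dt$, and the response kernel $K$ is a square integrable probability density, so $|z|\le1$. The noises $y_i^0$ and $\zeta$ are independent, with spectra $C_E(\omega)$ and $C_I(\omega)/(\gamma N)$. Both $C_E$ and $C_I$ are bounded and even. The interneurons follow the mean excitatory activity without delay, as in Ref. [7]. We retain their pooled spiking noise $\zeta$, which supplies the common inhibitory input of Ref. [11].

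#### 2. Excitatory Synaptic Weight Dynamics

As in Ref. [11], the learning window is $L=\kappa L^c+(1-\kappa)L^{ac}$ with $0\le\kappa\le1$. The causal part $L^c$ is odd and the acausal part $L^{ac}$ is even. Both lie in $L^1\cap L^2$ and have integral zero. We represent the small excess of depression by a constant $\theta>0$. The averaged weight dynamics [4] are

$$\frac{dW_{ij}}{dt}=F_{ij}:=-\frac{\theta}{M}+\int L(s)\,\mathrm{Cov}\big(y_i(t+s),y_j(t)\big)\,ds , \tag{2}$$

for $G_{ij}=1$, with weights clipped to $[0,w]$.

For $\kappa=1$, Eq. (2) gives $F_{ij}+F_{ji}<0$. Two reciprocal synapses could therefore never both remain at $w$. This well known competition [14] is our reason for omitting reciprocal connections.

Let $\hat L(\omega)=\int L(s)e^{i\omega s}ds$. For a power series $\varphi$ in $z,\bar z$ with real coefficients and no constant term, define

$$\langle\varphi\rangle_E=\int\hat L\,C_E\,\varphi\,\frac{d\omega}{2\pi},\qquad \langle\varphi\rangle_I=\frac1\gamma\int\hat L\,C_I\,\varphi\,\frac{d\omega}{2\pi}.$$

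A superscript $c$ or $ac$ means that $L$ is replaced by $L^c$ or $L^{ac}$. Since $z(-\omega)=\overline{z(\omega)}$, *causal brackets depend only on $\operatorname{Im}\varphi$ and acausal brackets only on $\operatorname{Re}\varphi$*. By the Cauchy–Schwarz inequality, every bracket is $O(\sup|\varphi/z|)$. The coefficient of the direct connection is $S^f=\langle z\rangle_E$.

#### 3. Inhibitory Synaptic Weight Dynamics

Fast inhibitory plasticity holds all excitatory neurons at one target rate $r$ [11,15]. With constant external drive $\mu$, the static version of Eq. (1) reads $r=\mu+(d_i-W_{iI})r$, where $d_i=\sum_jW_{ij}$. We therefore set

$$W_{iI}=d_i-\rho,\qquad \rho=1-\mu/r, \tag{3}$$

and assume $|\rho|<1$. When $\rho=0$, recurrent excitation and inhibition cancel exactly.

Equations (1)–(3) define the model. The quantities $g,p,\gamma,\rho,\theta,K,C_E,C_I,L^c,L^{ac}$ stay fixed as $N\to\infty$.

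### B. The Fate of Many Assemblies

The *label* $x_i$ of neuron $i$ is the set of assemblies that it belongs to. Labels are drawn independently from a distribution $\pi$, independently of $G$. Let $\nu(x,x')=|x\cap x'|$ and $A(x,x')=\min\{\nu(x,x'),1\}$. The *trained state* is

$$W_{ij}=w\,G_{ij}\,A(x_i,x_j).$$

A synapse is *potentiated* if its neurons share an assembly and *silent* otherwise. We ask two things of this state.

* It is **segregated** if the effective connectivity in Eq. (1) has spectral radius below one, $F_{ij}>0$ at every potentiated synapse, and $F_{ij}<0$ at every silent synapse. By continuity, every sufficiently small perturbation of the weights is then removed in finite time.
* An assembly is **recalled** if, taking as a cue its members with index at most $N/2$, the neurons that receive no silent synapse from the cue are exactly its members. This is the Willshaw readout [2] on an incomplete graph.

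We consider two ensembles of $P$ assemblies of mean size $M$. In both, $k=Pf$ is the mean number of memberships per neuron, and we write $k_i=|x_i|$.

* In the **independent ensemble**, each neuron joins each assembly independently with probability $f$. Assemblies are added one at a time.
* In the **equal ensemble**, there are $k$ stimulus features with $m$ values each, and one assembly for each value of each feature. Every neuron chooses one value of every feature, uniformly and independently, so $k_i=k$. Features are added one at a time.

The **capacity** $P_{\max}$ is the largest load such that, at this and every smaller load, the trained state is segregated and every assembly is recalled. Allowing no errors follows the convention of Ref. [16] for Hopfield networks.

### C. Mean Field Theory to All Orders

Expectations $\mathbb E$ of functions of a label are taken under $\pi$. Define operators on $L^2(\pi)$ by

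$$\mathcal Q\phi=\phi-\mathbb E\phi,\qquad (\mathcal X\phi)(x)=m\,\mathbb E\big[A(x,\cdot)\,\mathcal Q\phi\big],\qquad \mathcal Y=\mathcal Q\mathcal X .$$

The operator $\mathcal Y$ is self-adjoint. We call $\pi$ *admissible* if $\|\mathcal Y\|\le1$, meaning that no mode of the centered mean connectivity has gain above $g$. Set

$$h_1=A,\qquad h_{n+1}(\cdot,x')=\mathcal Xh_n(\cdot,x'),\qquad e_n(x)=\mathbb E\,h_n(x,\cdot).$$

Then $e_{n+1}=\mathcal Xe_n$, and $e_1(x)$ is the expected fraction of neurons that share an assembly with a neuron of label $x$. Let $\sigma_n=\sum_{l=0}^nz^l\bar z^{\,n-l}$, which is real, and let $b=\rho z/(1-\rho z)$. Define

$$H=\sum_{n\ge2}g^n\sigma_nh_n,\qquad U=\sum_{n\ge1}(gz)^ne_n,\qquad \Psi=U+b\,(\mathbb EU-f),$$

$$J=f+\sum_{n\ge1}g^n\sigma_ne_n-U-\mathbb E\bar U,\qquad V=-U+\bar bJ+\tfrac12|b|^2\,\mathbb EJ .$$

Write $\Psi^*(x)=\sup_{|z|\le1}|\Psi(x)|$ and $\eta=N^{-1/2}\log N$. An event has *overwhelming probability* if it fails with probability $O(N^{-D})$ for every $D$.

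**Theorem 1.** *Fix $\alpha<1/6$, let $1\le m\le N^\alpha$, and let $\pi$ be admissible. With overwhelming probability, the effective connectivity of the trained state has spectral radius below one, and every synapse satisfies*

$$
\begin{aligned}
MF_{ij}={}&-\theta+\frac{gS^f}{p}A(x_i,x_j)+\big\langle H(x_i,x_j)+V(x_i)+\overline{V(x_j)}\big\rangle_E\\
&+m\big\langle\Psi(x_i)\overline{\Psi(x_j)}\big\rangle_I+O\big(m^3\eta\,[1+\Psi^*(x_i)+\Psi^*(x_j)]\big).
\end{aligned}\tag{4}
$$

*The constants do not depend on $\pi$, on $\kappa$, or on the number of assemblies.*

The proof is in Methods A. Note that $m^3\eta\to0$. Because $H$ is real, an odd window removes this whole family of motifs. Whatever else it registers, apart from the direct connection, is carried by two functions of a single neuron, $V$ and $\Psi$.

**Corollary.** *In Theorem 1, suppose that $e_1$ is constant on the support of $\pi$, that $\kappa=1$, and that $\theta<gS^f/p$. Then the trained state is segregated with overwhelming probability, whatever the number of assemblies and their overlaps.*

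*Proof.* Here $e_n=0$ for $n\ge2$, so $V$ and $\Psi$ are bounded and do not depend on the label. Both brackets in Eq. (4) have real arguments and vanish. ∎

The same argument applies to a synapse whose two labels are exchanged by a symmetry of $(\pi,A)$. For fixed $m$ it extends to all orders, in our model, the cancellation that Ref. [11] found between two equal assemblies.

### D. How the Drift Depends on the Load

From now on $m=N^{\alpha+o(1)}$ is an integer, with $0<\alpha<1/6$. Let

$$\chi=\frac{gz}{(1-gz)(1-\rho z)}\ \ \text{(independent)},\qquad \chi=\frac{gz}{1-\rho z}\ \ \text{(equal)},$$

and define three constants:

$$\Phi=\big\langle|1-gz|^{-2}-1-2g\operatorname{Re}z\big\rangle^{ac}_E,\qquad \Lambda=\big\langle|\chi|^2\big\rangle_I^{ac},\qquad \Omega=\big\langle|\chi|^2z\big\rangle_I^{c}.$$

**Proposition.** *Fix $\delta>0$. Consider loads with $k\le m^{2/3}$ (independent ensemble, $\rho\neq0$), $k\le m^{4/5}$ (independent ensemble, $\rho=0$), or $k\le m^{1-\delta}$ (equal ensemble). These ensembles are admissible for large $N$. With overwhelming probability, uniformly over these loads and over all synapses,*

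$$
\begin{aligned}
MF_{ij}={}&-\theta+\frac{gS^f}{p}A(x_i,x_j)+(1-\kappa)\Big[\Phi\,\nu(x_i,x_j)+(\Lambda+o(1))fk^2\Big]\\
&-\kappa\,\Omega\,c_k\,(k_i-k_j)+o(1),
\end{aligned}\tag{5}
$$

*where $c_k=\rho fk$ if $\rho\ne0$ and $c_k=\tfrac12gf^2k^2$ if $\rho=0$.*

The proof is in Methods B and C. Both terms that grow with the load come from inhibition. Homeostasis raises $W_{iI}$ in proportion to $k$, so the noise $\zeta$ produces covariances of order $k^2/N$. An even window registers them in full, which gives the term in $\Lambda$.

An odd window registers only the difference between the phases with which two neurons follow $\zeta$. That difference is proportional to $k_i-k_j$, which gives the term in $\Omega$. Since $|\chi|^2z$ begins at third order in $z$, a theory truncated at second order does not contain this term.

### E. The Boundary of Segregation

We assume the sign conditions

$$\Lambda>0,\qquad\Omega>0,\qquad\Phi\ge0,\qquad \theta<\frac{gS^f}{2p}\ \text{ for }\kappa=0\text{ and }\kappa=1. \tag{6}$$

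Methods E verifies them, for small $\theta$, for the balanced versions of the windows of Ref. [11], with white noise spectra and an exponential response kernel. Define

$$P_F=\Big(\frac{\theta}{(1-\kappa)\Lambda}\Big)^{1/2}m^{3/2},$$

and define $\beta_*$ and $P_*$ as follows.

| Ensemble | $\beta_*$ | $P_*$ |
|---|---|---|
| Independent, $\rho\neq0$ | $1/3$ | $\Big(\dfrac{\theta^2}{8\rho^2\Omega^2\log N}\Big)^{1/3}m^{5/3}$ |
| Independent, $\rho=0$ | $3/5$ | $\Big(\dfrac{\theta^2}{2g^2\Omega^2\log N}\Big)^{1/5}m^{9/5}$ |
| Equal | $1$ | $m^2\log M$ |

**Theorem 2.** *Assume Eq. (6) and $m=N/M=N^{\alpha+o(1)}$ with $0<\alpha<1/6$. Let $1-\kappa=m^{-\beta+o(1)}$, so that a fixed $\kappa<1$ has $\beta=0$, and set $\beta=\infty$ for $\kappa=1$. Fix $\delta>0$.*

*(i) If $\beta<\beta_*$, then $P_{\max}/P_F\to1$ in probability. At load $(1+\delta)P_F$, with probability tending to one, every silent synapse has positive drift.*

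*(ii) If $\beta>\beta_*$, then $P_{\max}/P_*\to1$ in probability. At load $(1+\delta)P_*$ the following holds with probability tending to one. In the independent ensemble, the silent synapses with positive drift form a nonempty graph with no directed cycle. In the equal ensemble, the trained state is still segregated, but recall fails.*

Loads are rounded to allowed values. The proof is in Methods D.

For $\beta\neq\beta_*$, the capacity is therefore $m^{(3+\min\{\beta,\beta_*\})/2+o(1)}$. It is limited in three different ways:

* An acausal component produces the onset of global fusion.
* A causal window with independent memberships builds feedforward connections, ordered by the number of memberships.
* A causal window with equal memberships preserves the connectivity up to the load at which even frozen synapses would fail the readout.

## III. Discussion

In this model, the protection that causal STDP gives two assemblies becomes a gain in capacity by a power of $N/M$. The gain depends on how evenly memberships are distributed. Fluctuations of only $\sqrt k$ around a mean of $k$ are enough to lower the exponent from $2$ to $5/3$ or $9/5$.

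### A. Causality and Training

The symmetry that prevents fusion also hinders learning from a common signal. Suppose that recurrent transmission is switched off during training, an idealization of cholinergic suppression [17]. Give each assembly its own independent signal with spectrum $C_s$. Equation (2) becomes

$$F_{ij}=-\frac\theta M+(1-\kappa)\,\nu(x_i,x_j)\int\hat L^{ac}C_s\,\frac{d\omega}{2\pi}.$$

An exactly odd window learns nothing in this protocol. If the integral is positive and $(1-\kappa)M\to\infty$, the weights instead reach the trained state from any initial condition. Since $M\ge m^5$ for large $N$, a window with $\beta_*<\beta<5$ both learns the assemblies and has the full causal capacity.

### B. Scope of the Capacity Laws

Our theorems concern Eqs. (1)–(3). We do not derive these equations from integrate-and-fire dynamics or treat fluctuations at a finite learning rate. We determine the local stability of the trained state and the direction in which it is left, but not the later trajectory. The restriction to $M\gg N^{5/6}$ comes from our error estimates, and we do not expect it to be optimal.

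Two modeling choices matter for the exponents. First, the learning rule stays fixed as assemblies are added. A depression term retuned to each load could offset the uniform term in Eq. (5). Second, inhibition tracks excitation as in Eqs. (1) and (3). Feedback that overcompensates would suppress shared fluctuations [18] and may narrow the gap between the windows. That case is not covered here.

## IV. Methods

The letters $C$ and $c$ denote positive constants that depend only on the fixed parameters.

### A. Summation of the motif expansion

Let $\mathbf 1$ be the vector of ones. In the trained state, set

$$\Pi=\mathbf 1\mathbf 1^T/N,\qquad Q=I-\Pi,\qquad X=WQ,\qquad Y=QWQ .$$

Write $a_x=\mathcal QA(x,\cdot)$, so that $\|a_x\|\le1$. Then

$$\mathcal Qh_n(\cdot,x')=\mathcal Y^{n-1}a_{x'},\qquad h_n(x,x')=m\,\mathbb E[a_x\mathcal Y^{n-2}a_{x'}]\quad(n\ge2).$$

Hence $h_n$ is symmetric. By admissibility, $h_n(\cdot,x')$ and $e_n$ have variance at most $1$ and absolute value at most $m$.

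**Lemma.** *Fix $g_1\in(g,1)$. With overwhelming probability, $\|Y\|\le g_1$ and the following hold for all $i\ne j$ and all words $T_n=Z_1QZ_2\cdots QZ_n$ with letters $Z_l\in\{W,W^T\}$:*

$$M(T_n)_{ij}=g^nh_n(x_i,x_j)+O(g_1^nm^2\eta),\qquad M(T_n)_{ii}=O(g_1^nm)\qquad(n\ge2), \tag{7}$$

$$m^{-1}(X^{n-1}d)_i=g^ne_n(x_i)+O(g_1^nm^2\eta)\qquad(n\ge1). \tag{8}$$

*Proof.* For a function $\phi$ of the label, let $[\phi]$ be the vector $(\phi(x_i))_i$. Let $\phi$ be $e_n$ or $h_n(\cdot,x_j)$, and let $Z\in\{W,W^T\}$. We claim that, with overwhelming probability and simultaneously for all these choices,

$$\frac1N\sum_l\phi(x_l)=\mathbb E\phi+O(n\eta),\qquad \big\|ZQ[\phi]-g[\mathcal X\phi]\big\|_\infty=O(nm\eta). \tag{9}$$

Neither statement changes if we center $\phi$, so assume $\mathbb E\phi=0$ and $|\phi|\le 2m$. We have

$$(W[\phi])_i=\frac{gm}{pN}\sum_lG_{il}A(x_i,x_l)\phi(x_l).$$

Condition on $x_i$ and $x_j$. The terms with $l\ne i,j$ are independent, have mean $pf\,\mathcal X\phi(x_i)$ and variance at most $1$, and are bounded by $2m$. The two omitted indices change the result by $O(m^2/N)$.

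Since $m\eta\le1$, Bernstein's inequality shows that the average of these terms deviates from its mean by more than $n\eta$ with probability at most $2e^{-cn\log^2N}$. This bound can be summed over $i,j,n$. The same argument applies to $W^T$ and to the average of $\phi(x_l)$. Finally, $\|Z\mathbf 1\|_\infty\le gm/p$, so replacing $[\phi]$ by $Q[\phi]$ costs $O(nm\eta)$. This proves Eq. (9).

Hoeffding's inequality similarly gives, with overwhelming probability and for $i\neq j$,

$$(Z\mathbf 1)_i=gm\,[e_1(x_i)+O(\eta)],\qquad M(Z_1Z_2)_{ij}=g^2m\,\big(\mathbb E[A(x_i,\cdot)A(x_j,\cdot)]+O(\eta)\big). \tag{10}$$

Thus $M(T_2)_{ij}=g^2h_2(x_i,x_j)+O(m\eta)$ for $i\neq j$. The bound $M(T_2)_{jj}=O(m)$ holds deterministically.

Let $\|v\|_*=N^{-1/2}\|v\|_2$. Fix $j$, and let $v_n$ be column $j$ of $MT_n$ minus $g^n[h_n(\cdot,x_j)]$. We have just shown that $\|v_2\|_*=O(m\eta)$. Writing $T_{n+1}=ZQT_n$ and using Eq. (9), we get $v_{n+1}=ZQv_n+O(ng^nm\eta)$ entrywise. The matrix $QZQ$ is $Y$ or $Y^T$, and $\|Zv\|_\infty\le (gm/p)\|v\|_*$. Therefore

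$$
\begin{aligned}
\|Qv_{n+1}\|_*&\le\|Y\|\,\|Qv_n\|_*+Cng^nm\eta,\\
\|v_{n+1}\|_\infty&\le Cm\,\|Qv_n\|_*+Cng^nm\eta .
\end{aligned}\tag{11}
$$

Put $\lambda=\max\{\|Y\|,g_1\}$. The first inequality yields $\|Qv_n\|_*\le C\lambda^nm\eta$, with $C$ independent of $n$ and $\lambda$.

Take $n$ even and let the letters alternate, so that $QT_nQ=(Y^TY)^{n/2}$. Bounding its operator norm by the Frobenius norm of $QT_n$ gives

$$\|Y\|^n\le m^2g^n+Cm^2\eta\,\lambda^n .$$

For large $N$ we have $Cm^2\eta<1/2$. Letting $n\to\infty$ then rules out $\|Y\|>g_1$. Hence $\lambda=g_1$, and the second inequality in Eq. (11) proves Eq. (7) for $n\ge3$.

For Eq. (8), take $v_n=m^{-1}X^{n-1}d-g^n[e_n]$. These vectors also satisfy Eq. (11), and $\|v_1\|_\infty=O(\eta)$ by Eq. (10). ∎

*Proof of Theorem 1.* Equations (1) and (3) give

$$y=y^0+z(X+\rho\Pi)y-z(d-\rho\mathbf 1)\zeta .$$

Since $X\Pi=0$, we have $I-z(X+\rho\Pi)=(I-zX)(I-z\rho\Pi)$ for every complex $z$. The matrices $X$ and $Y$ have the same nonzero eigenvalues. The effective connectivity $X+\rho\Pi$ therefore has spectral radius at most $\max\{g_1,|\rho|\}<1$.

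Let $R=(I-zX)^{-1}$ and $\Gamma=RR^*$. Using $R\mathbf 1=\mathbf 1$, the cross-spectral matrix of $y$ is

$$C_E\,(I+b\Pi)\,\Gamma\,(I+\bar b\Pi)+\frac{C_I}{\gamma N}\,uu^*,\qquad u=(I+b\Pi)zRd-b\mathbf 1 . \tag{12}$$

Expand $\Gamma=\sum_{l,l'\ge0}z^l\bar z^{\,l'}X^l(X^T)^{l'}$. If $l,l'\ge1$, the matrix product is a word $T_{l+l'}$. The remaining nonconstant terms are $X^n=T_n-X^{n-1}d\,\mathbf 1^T/N$, with all letters equal to $W$, and their transposes. The Lemma therefore gives, for $i\ne j$,

$$M\Gamma_{ij}=M(zW_{ij}+\bar zW_{ji})+H(x_i,x_j)-U(x_i)-\overline{U(x_j)}+O(|z|m^2\eta),$$

together with $M\Gamma_{ii}=M+O(m)$.

Average over $j$, using Eqs. (9) and (10). This gives $M(\Gamma\Pi)_{ij}=J(x_i)+O(m^2\eta)$. A second average gives $M(\Pi\Gamma\Pi)_{ij}=\mathbb EJ+O(m^2\eta)$, and $\mathbb EJ$ is real. Thus $M$ times the $(i,j)$ entry of $(I+b\Pi)\Gamma(I+\bar b\Pi)$ equals

$$M(zW_{ij}+\bar zW_{ji})+H(x_i,x_j)+V(x_i)+\overline{V(x_j)}+O(|z|m^2\eta).$$

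Equations (8) and (9) also give $u_i/m=\Psi(x_i)+O(|z|m^2\eta)$. Insert both estimates in Eq. (12), and use $W_{ji}=0$ when $G_{ij}=1$. Every error carries a factor $|z|$, so integration against $\hat L$ proves Eq. (4). ∎

Below we use at most $N$ different loads. By a union bound, Theorem 1 applies to all of them at once.

### B. The equal ensemble

Let $B$ be the operator on $L^2(\pi)$ with kernel $1-A$, so that $\mathcal Y=-m\mathcal QB\mathcal Q$. Here $B$ is the $k$-fold tensor power of the operator for one feature. That operator has eigenvalue $1-f$ on constants and $-f$ on their orthogonal complement. Hence $\|\mathcal Y\|=(1-f)^{k-1}\le1$, and the ensemble is admissible.

The function $e_1=q:=1-(1-f)^k$ is constant. It follows that $V$ and $\Psi$ do not depend on the label, and

$$V=O\big(|z|(q+f)\big),\qquad \Psi=q\chi-bf .$$

The causal parts of both brackets in Eq. (4) vanish.

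For $n\ge2$, the kernel of $\mathcal Y^n$ is $mh_n$. With $t=(1-m)^{-n}$, the tensor structure gives

$$h_n=(-1)^nm^{n-1}(1-f)^{kn}\Big[\big(1+(m-1)t\big)^{\nu}(1-t)^{k-\nu}-1\Big].$$

Suppose $k=O(m\log N)$. By Chernoff's bound, $\nu(x_i,x_j)\le\log^2N$ for all $i\ne j$, with overwhelming probability. Since $m|t|=O(f)$, expanding the square bracket gives

$$h_n=(1-f)^{(k-1)n}\big[\nu-kf+O(f\log^4N)\big]. \tag{13}$$

If $k\le m^{1-\delta}$, then $h_n=\nu+n\,o(1)$ and $q=kf(1+o(1))$. Moreover

$$\sum_{n\ge2}g^n\sigma_n=|1-gz|^{-2}-1-2g\operatorname{Re}z,\qquad |\sigma_n|\le(n+1)|z|\quad(n\ge1).$$

Equation (4) thus reduces to Eq. (5).

For all $k=O(m\log N)$, the same formulas give the cruder estimate

$$MF_{ij}=-\theta+\frac{gS^f}{p}A(x_i,x_j)+O\big((1-\kappa)m\big)+o(1). \tag{14}$$

### C. The independent ensemble

Assume $k\le m^{4/5}$ and put $\bar k=k+\log^2N$. With overwhelming probability, all $i\neq j$ satisfy

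$$k_i\le2\bar k,\qquad |k_i-k|\le2\sqrt{\bar k}\,\log N,\qquad \nu(x_i,x_j)\le\log^2N. \tag{15}$$

We call labels that satisfy these bounds *typical*. We shall use that $f\bar k\log^2N=o(1)$ and

$$f\bar k^{3/2}\log N=o(1+fk^2). \tag{16}$$

To check Eq. (16), treat $k\le\sqrt m$ and $k>\sqrt m$ separately.

#### 1. Admissibility

Now $B$ is the $P$-fold tensor power of the operator for one assembly. In the orthonormal basis consisting of the constant and the standardized membership indicator, that operator is

$$\begin{pmatrix}1-f^2&-f\sqrt{f(1-f)}\\-f\sqrt{f(1-f)}&-f(1-f)\end{pmatrix}.$$

Its larger eigenvalue satisfies $1-f^2\le\lambda_+\le1$. Its determinant is $-f(1-f)$, so $-f\le\lambda_-<0$. The characteristic equation gives $\lambda_+-(1-f^2)\le f^3$.

Thus $B$ has top eigenvalue $\lambda_+^P$, and its other eigenvalues lie in $[-f,f^2]$. Let $\phi$ be a unit vector orthogonal to the constants. The trace of $B$ compressed to the span of $1$ and $\phi$ is at most the sum of the two largest eigenvalues. Since $\mathbb E[B1]=(1-f^2)^P$, we obtain

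$$-f\le\mathbb E[\phi B\phi]\le\lambda_+^P-(1-f^2)^P+f^2\le (k+1)f^2\le f .$$

Hence $\|\mathcal Y\|\le1$.

#### 2. Motifs that depend on the overlap

Fix a typical $x'$ and regard $\nu=\nu(x,x')$ as a function of $x$. Independence of the memberships gives two exact identities:

$$h_2(x,x')=\sum_{l=1}^{\nu}(1-f)^{|x|+|x'|-l},\qquad (\mathcal X\nu)(x)=(1-f)^{|x|}\nu .$$

Let $\lambda_0=(1-f)^k$. Both $|h_2-\lambda_0(1-f)^{|x'|}\nu|$ and $|\mathcal X\nu-\lambda_0\nu|$ are at most $Cf\nu\,\big(\big||x|-k\big|+\nu\big)$.

This last function has $L^2(\pi)$ norm $O(f^{3/2}\bar k)$. Indeed, $\nu$ is binomial with mean $f|x'|\le1$, so $\mathbb E\nu^4=O(f\bar k)$. Also, $|x\setminus x'|$ is independent of $\nu$, and has variance at most $k$ and mean within $1$ of $k$.

Since $\|\mathcal Y\|\le1$, induction gives, for $n\ge2$,

$$\big\|\mathcal Q\big(h_n(\cdot,x')-\lambda_0^{n-1}(1-f)^{|x'|}\nu\big)\big\|=O(nf^{3/2}\bar k).$$

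Apply $\mathcal X$ once more, using $|\mathcal X\phi(x)|\le m\sqrt{f|x|}\,\|\mathcal Q\phi\|$. Together with the formula for $h_2$, this shows that typical labels satisfy

$$h_n(x,x')=\nu+O\big(nf\bar k\log^2N+nf\bar k^{3/2}\big)\qquad(n\ge2).$$

Because $H$ is real, Eq. (16) now yields

$$\langle H(x,x')\rangle_E=(1-\kappa)\big[\Phi\nu+o(1+fk^2)\big]. \tag{17}$$

#### 3. Motifs that depend on the number of memberships

The function $e_n(x)$ depends only on $\ell=|x|$, and $e_1(\ell)=1-(1-f)^\ell$. Let $\Delta$ be the forward difference in $\ell$, and let $\xi_l$ be a binomial variable with parameters $l$ and $f$. Conditioning a random label to be disjoint from $x$ gives

$$e_{n+1}(\ell)=m(1-f)^\ell\big[\mathbb Ee_n(\xi_P)-\mathbb Ee_n(\xi_{P-\ell})\big].$$

For any $\phi$ we have $\mathbb E\phi(\xi_{l+1})-\mathbb E\phi(\xi_l)=f\,\mathbb E\Delta\phi(\xi_l)$. Setting $D_n(l)=\mathbb E\Delta e_n(\xi_{P-l})$, we obtain

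$$e_{n+1}(\ell)=(1-f)^\ell\sum_{l=1}^{\ell}D_n(l),\qquad |D_n(l+1)-D_n(l)|\le f\|\Delta^2e_n\|_\infty . \tag{18}$$

We claim that, for all $n$,

$$\|\Delta e_n\|_\infty\le f,\qquad\|\Delta^2e_n\|_\infty\le4f^2. \tag{19}$$

This is clear for $n=1$. Equation (18) gives

$$\Delta e_{n+1}(\ell)=(1-f)^{\ell+1}D_n(\ell+1)-fe_{n+1}(\ell).$$

Assuming Eq. (19) for $n$, the right side has modulus at most $f(1-f)^\ell(1+f\ell)\le f$. Taking another difference gives $\|\Delta^2e_{n+1}\|_\infty\le4f^3+2f^2\le4f^2$. This proves the claim.

Next, $\Delta e_1(0)=f$, $\Delta e_{n+1}(0)=(1-f)D_n(1)$, and $|D_n(1)-\Delta e_n(0)|\le4f^2k$. Hence

$$D_n(1)=f+O(nf^2\bar k),\qquad \Delta e_n(\ell)=f+O\big(nf^2(\bar k+\ell)\big). \tag{20}$$

Since $e_n(0)=0$, we also have $|e_n(\ell)|\le f\ell$. At typical labels, therefore, $V=O(|z|f\bar k)$ and $\Psi^*=O(1)$. The terms containing $V$ and the error term in Eq. (4) are $o(1)$.

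It remains to evaluate the inhibitory term. Let $x,x'$ be typical, with sizes $\ell,\ell'$. Summing Eq. (20) gives

$$\Psi(x)=fk\chi+O\Big(|z|\big[f\sqrt{\bar k}\log N+f^2\bar k^2\big]\Big), \tag{21}$$

$$\Psi(x)-\Psi(x')=f(\ell-\ell')\Big[\frac{gz}{1-gz}+O(|z|f\bar k)\Big]. \tag{22}$$

By Eqs. (16) and (21),

$$m\operatorname{Re}\big[\Psi(x)\overline{\Psi(x')}\big]=fk^2|\chi|^2+|z|\,o(1+fk^2). \tag{23}$$

For the imaginary part we show that

$$m\operatorname{Im}\big[\Psi(x)\overline{\Psi(x')}\big]=-c_k(\ell-\ell')\,|\chi|^2\operatorname{Im}z+|z|\,o(1). \tag{24}$$

*Case $\rho\neq0$, $k\le m^{2/3}$.* The imaginary part is unchanged if $\Psi(x)$ is replaced by $\Psi(x)-\Psi(x')$. Insert Eqs. (21) and (22), and use $\bar\chi\,gz/(1-gz)=|\chi|^2(1-\rho z)$. This gives the main term in Eq. (24). The error is $|z|\,O(f\bar k\log^2N+f^2\bar k^{5/2}\log N)=|z|\,o(1)$.

*Case $\rho=0$, $k\le m^{4/5}$.* Here $\Psi=U$, and the main term just computed vanishes. Put $\tilde e(\ell)=f\ell(1-f)^\ell$. Equations (18)–(20) give

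$$U(x)=gz\,e_1(\ell)+\Xi\,\tilde e(\ell)+O(|z|f^3\bar k^2),$$

where the coefficient

$$\Xi=m\sum_{n\ge2}(gz)^nD_{n-1}(1)=gz\chi+O(|z|f\bar k)$$

does not depend on $x$. Therefore

$$\operatorname{Im}\big[U(x)\overline{U(x')}\big]=\operatorname{Im}(gz\bar\Xi)\,\big[e_1(\ell)\tilde e(\ell')-\tilde e(\ell)e_1(\ell')\big]+O(|z|f^4\bar k^3).$$

For $\ell\ge1$ we have $e_1(\ell)/\tilde e(\ell)=\ell^{-1}\sum_{l=1}^\ell(1-f)^{-l}$. In the typical range, the forward difference of this ratio is $\frac f2(1+O(f\bar k))$. The last square bracket thus equals

$$\tfrac12f^3\ell\ell'(\ell-\ell')\big(1+O(f\bar k)\big),$$

which also holds when $\ell\ell'=0$. Moreover $\operatorname{Im}(gz\,\overline{gz\chi})=-g|\chi|^2\operatorname{Im}z$. Replacing $\ell\ell'$ by $k^2$, we obtain Eq. (24) with error $|z|\,O(f^3\bar k^{7/2}\log N+f^2\bar k^2\log^2N)=|z|\,o(1)$.

Inserting Eqs. (17), (23) and (24) in Eq. (4) completes the proof of the Proposition. ∎

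### D. Capacity thresholds

We now prove Theorem 2. In the lower bounds we take $\delta<1$.

#### 1. Recall

A member of an assembly never receives a silent synapse from its cue. Fix a nonmember $i$ and condition on $x_i$. Each $j\le N/2$ with $j\ne i$ is, independently, a cue neuron with a silent synapse onto $i$. This has probability $pf(1-f)^{k_i}$ in the independent ensemble and $pf(1-f)^{k-1}$ in the equal ensemble.

In the independent ensemble with $k\le m^{4/5}$ and $x_i$ typical, the probability that no such $j$ exists is at most $e^{-cM}$. In the equal ensemble with $k\le(1-\delta)m\log M$, it is at most $\exp(-M^{\delta-o(1)})$. A union bound over neurons, assemblies and loads shows that recall succeeds throughout these ranges.

In the equal ensemble at $k=(1+\delta)m\log M$, the expected number of such $j$ is $M^{-\delta+o(1)}$. A fixed neuron lies outside the first assembly with probability $1-f$. With probability tending to one it is then wrongly recruited, and recall fails. This is the classical saturation calculation [2,3].

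#### 2. The case $\beta<\beta_*$

Let $k_F=fP_F=m^{(1+\beta)/2+o(1)}$. All loads with $k\le(1+\delta)k_F$ are covered by the Proposition. At these loads $c_k(k_i-k_j)=o(1)$, either by Eq. (15) or because $k_i=k_j$. Hence

$$MF_{ij}=\theta\Big(\frac{k^2}{k_F^2}-1\Big)+\frac{gS^f}{p}A(x_i,x_j)+(1-\kappa)\Phi\,\nu(x_i,x_j)+o(1).$$

By Eq. (6), every potentiated synapse has positive drift. Every silent synapse has negative drift when $k\le(1-\delta)k_F$, and positive drift when $k=(1+\delta)k_F$. Silent synapses exist at the latter load because recall still succeeds there. This proves (i).

#### 3. The case $\beta>\beta_*$

In the equal ensemble $(1-\kappa)m\to0$. By Eq. (14), the trained state is segregated at all loads up to $(1+\delta)P_*$. The recall threshold found above then proves the claim.

In the independent ensemble, set $k_*=fP_*$ and $t_*=\sqrt{2k_*\log N}$. For both $\rho\neq0$ and $\rho=0$, the definition of $P_*$ is equivalent to

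$$2\,\Omega\,|c_{k_*}|\,t_*=\theta .$$

The Proposition covers all $k\le(1+\delta)k_*$. At these loads its acausal term is $o(1)$, so

$$MF_{ij}=-\theta+\frac{gS^f}{p}A(x_i,x_j)-\kappa\,\Omega\,c_k(k_i-k_j)+o(1),\qquad\kappa\to1. \tag{25}$$

*Lower bound.* As assemblies are added, $k_i-k$ is a sum of independent centered increments bounded by $1$. The maximal form of Bernstein's inequality gives

$$\Pr\Big(\max_{P\le(1-\delta)P_*}|k_i-k|\ge t_*\Big)\le2\exp\Big(-\frac{t_*^2}{2(1-\delta)k_*+2t_*/3}\Big)=N^{-1/(1-\delta)+o(1)} .$$

Take a union bound over $i$. With probability tending to one, the term containing $\Omega$ in Eq. (25) has modulus at most $(1-\delta)\theta$, at every synapse and every load up to $(1-\delta)P_*$. Silent synapses then have negative drift. Potentiated synapses have positive drift because $gS^f/p>2\theta$.

*Upper bound.* Let $k=(1+\delta)k_*$. Since $t_*=o(k^{2/3})$ and $f\to0$, Stirling's formula gives the binomial tail estimates

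$$\Pr\big(\pm(k_i-k)\ge t_*\big)=e^{-(1+o(1))t_*^2/2k}=N^{-1/(1+\delta)+o(1)} .$$

With probability tending to one, each tail therefore contains at least $N^c$ neurons. Condition on all the sizes $k_i$, which we may take to be at most $2\bar k$. Form $\lfloor N^c\rfloor$ disjoint pairs with one neuron from each tail, and order each pair $(i,j)$ so that $c_k(k_i-k_j)<0$.

Given their sizes, the labels are independent uniform subsets. Each pair therefore has $G_{ij}=1$ and $x_i\cap x_j=\emptyset$ with probability at least $p(1-k_ik_j/P)=p-o(1)$, independently of the other pairs. With probability tending to one, some pair has both properties. Its silent synapse satisfies $MF_{ij}\ge\delta\theta-o(1)>0$, so the trained state is not segregated.

Finally, Eq. (25) shows that every silent synapse with positive drift has $c_k(k_i-k_j)<0$. The number of memberships is strictly monotone along any path of such synapses, so they form no directed cycle. This proves (ii). ∎

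### E. Model parameters that satisfy the sign conditions

Take $C_E$ and $C_I$ to be positive constants, $z=1/(1+i\omega\tau)$, and

$$L^c(s)=\operatorname{sgn}(s)\,e^{-|s|/\tau_c},\qquad L^{ac}(s)=(\tau_a-|s|)\,e^{-|s|/\tau_a},\qquad \tau\le\tau_a .$$

Then

$$\hat L^c\cdot i\operatorname{Im}z=\frac{2\omega^2\tau_c^2\tau}{(1+\omega^2\tau_c^2)(1+\omega^2\tau^2)},\qquad \hat L^{ac}=\frac{4\omega^2\tau_a^4}{(1+\omega^2\tau_a^2)^2}.$$

Both are positive for $\omega\ne0$, and so is $\operatorname{Re}z$. Hence $\Omega>0$, $\Lambda>0$, and $S^f>0$ for every $\kappa$. The condition on $\theta$ holds for all small $\theta>0$.

The inverse Fourier transform of $|1-gz|^{-2}-1$ is $\frac{g(2-g)}{2\tau(1-g)}e^{-(1-g)|s|/\tau}$. Integrate it against $L^{ac}$ and subtract the term linear in $g$. With $\epsilon=\tau/\tau_a\le1$, this gives

$$\Phi=C_E\,\tau_a\,g\Big[\frac{2-g}{(1+\epsilon-g)^2}-\frac{2}{(1+\epsilon)^2}\Big].$$

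This is positive because $\big(1-\frac{g}{1+\epsilon}\big)^2\le(1-\frac g2)^2<1-\frac g2$.
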